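\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{The Limits of Non-Linear Aggregation:\\ Tight $m^{4/3}$ Bounds for Monotone Anonymous Mechanisms over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed machine learning (DML) over time-varying networks is held back by slow averaging, and Du et al.\ proposed the weighted power mean (WPM) as a non-linear remedy. We determine how much can be gained by any mechanism that shares three properties of WPM: it is deterministic and anonymous, it sees neighbors only through the weighted distribution of their messages, and it preserves order. Memory, message size and computation are unrestricted. Consider $m$ devices with doubly stochastic weights, connected over each window of $B$ rounds. We prove that every such mechanism needs $\Omega(Bm^{4/3})$ rounds in the worst case to average $m$ bits within any fixed error below $1/2$. This is tight. Given $m$ and $B$, a mechanism built from weighted quantiles, with exponential or larger memory, finds the exact average within $68Bm^{4/3}$ rounds. The exponent comes from the number of convex layers of the $m\times m$ grid. For learners that treat each coordinate by such a mechanism, it follows that the optimal average regret on Lipschitz convex losses in $\ell_{p+1}$ has order $\min\{1,(Bm^{4/3}/T)^{1/(p+1)}\}$ after $T$ rounds, provided $m$ and the dimension are large enough.
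\end{abstract}

\begin{IEEEkeywords}
Distributed Machine Learning, Non-Linear Aggregation, Time-Varying Networks, Lower Bounds, Convex Layers
\end{IEEEkeywords}

\section{Introduction}

Vehicles, drones and phones that train a model together communicate over links that appear and disappear. In decentralized DML, each device repeatedly combines what it hears from its current neighbors. The usual combination is a weighted arithmetic mean, which can take order $m^2$ rounds to mix the data of $m$ devices~\cite{noot,ot}.

Du et al.~\cite{du} suggested changing the aggregation function itself. Their WPM mechanism takes a weighted power-$p$ mean and a matching mirror descent step. With zero initialization and a tuned step size, their regret bound for the average loss has order
\begin{equation}\label{eq:old}
\bigl(Bm^3/(\zeta T)\bigr)^{1/(p+1)},
\end{equation}
where $\zeta$ is the smallest positive weight. Their proposal invites many variations. One could use other mirror maps~\cite{aims}, medians or trimmed means~\cite{yin}, change the function in every round, or keep several means and combine them.

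However, existing lower bounds do not say how far this program can go. The quadratic bound of Olshevsky and Tsitsiklis~\cite{ot} assumes differentiable updates and one number per device, and they ask what happens when either assumption is removed. For the whole family above, we know of no earlier bound beyond the $\Omega(Bm)$ rounds that information needs to cross the network.

All these variations are \emph{monotone}: raising a received value never lowers the result. We show that this property has an exact price. The key observation concerns two executions viewed side by side. A yes/no question about a device's state defines a lattice point $(a,b)$, which counts the devices answering yes in each execution. A communication round writes this point as an average of the points of new monotone questions. A mechanism can therefore advance one convex layer of the grid per window. Conversely, nested lattice polygons describe networks on which it can do no better, up to a constant factor.

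Our \textbf{main contributions} concern the deterministic, anonymous mechanisms of Definition~\ref{def:mech}.
\begin{itemize}
\item We construct one pair of executions that defeats all monotone mechanisms for $\Omega(Bm^{4/3})$ rounds (Theorem~\ref{thm:lower}). The networks can be symmetric, and for $B\ge2$ they can use exactly the weights of~\cite{du}. Alternatively, they can be directed with $\zeta\ge1/5$.
\item We give a monotone mechanism that averages exactly in $O(Bm^{4/3})$ rounds, with no dependence on $\zeta$ (Theorem~\ref{thm:upper}). It knows $m$ and $B$, and its memory is too large for practical use. It shows that the lower bound is optimal.
\item For coordinatewise monotone learners, we show that the factor $Bm^3/\zeta$ in~\eqref{eq:old} can be lowered to $Bm^{4/3}$. For large $m$ and large dimension it can be lowered no further (Theorem~\ref{thm:regret}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:design} gives the model and the mechanism. Section~\ref{sec:analysis} proves the bounds, Section~\ref{sec:eval} examines their scope, and Section~\ref{sec:con} concludes.

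\section{Related Work}\label{sec:related}

\para{Averaging over Time-Varying Networks.}
Nedi\'c et al.~\cite{noot} show that linear averaging halves the variance in $O(Bm^2/\zeta)$ rounds, and that load balancing does so in $O(Bm^2)$ rounds. Olshevsky and Tsitsiklis~\cite{ot} prove the closest earlier lower bound. It is quadratic and holds on a fixed path, even without anonymity. However, it proceeds by linearization and covers neither quantiles nor extra memory. Olshevsky~\cite{olshevsky} obtains linear time on fixed graphs by extrapolation, which is not monotone. Di Luna and Viglietta~\cite{dlv} average exactly in $O(Bm)$ rounds on anonymous undirected networks by comparing histories. Our result shows that no monotone mechanism attains their speed. Blanc et al.~\cite{bdv} prove a nearly quadratic bound for computing the set of inputs, under the different restriction of one-bit messages.

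\para{Decentralized Learning.}
Yang et al.~\cite{aims} extend WPM to uniformly convex mirror maps. Kovalev et al.~\cite{kovalev} give optimal methods for non-smooth problems on time-varying networks, and Wan et al.~\cite{wan} give nearly optimal regret on fixed networks. The lower bounds of these last two papers rest on the travel time of information, which is at most linear in $m$. Our passage from averaging to regret uses standard blocking arguments, as in~\cite{wan}, and dual averaging~\cite{nesterov}.

\para{Geometric and Probabilistic Tools.}
Har-Peled and Lidick\'y~\cite{hl} prove that the $m\times m$ grid has $\Theta(m^{4/3})$ convex layers. Claim~\ref{cl:peel} adapts their counting of edge directions to a process that never removes one half of the grid. Calder and Smart~\cite{cs} interpret convex peeling as a game. Claim~\ref{cl:paths} uses the known fact that the vertices of the integer hull of a disk lie close to its boundary; see~\cite{bl}. We also use the evolving sets of Morris and Peres~\cite{mp}, simulation relations in the style of Jonsson and Larsen~\cite{jl}, and generalized de Bruijn graphs~\cite{ii}. What is new here is the connection, in both directions, between convex layers and aggregation time.

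\section{Design}\label{sec:design}

\subsection{Problem Formulation}

The devices are $V=\{0,\dots,m-1\}$. In round $t$, device $i$ gives weight $P_{ij}(t)$ to device $j$, where $P(t)$ is doubly stochastic. The protocol of~\cite{du} uses the \emph{Metropolis weights} of an undirected graph. An edge between devices of degrees $N_i,N_j$ gets weight $1/(1+\max\{N_i,N_j\})$, and the remaining weight goes on the diagonal.

For finitely supported distributions on a partially ordered set, write $\mu\preceq\mu'$ if they have a coupling $(\sigma,\sigma')$ with $\sigma\le\sigma'$ almost surely.

\begin{definition}\label{def:mech}
A \emph{mechanism} consists of partially ordered state spaces, one initial state, and maps $F_t,O_t$, all common to the devices. In round $t\ge1$, device $i$ receives an input $u_i(t)\in\mathbb R$, sends $\sigma_i=(s_i(t-1),u_i(t))$, and moves to the state
\begin{equation}\label{eq:mech}
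s_i(t)=F_t\Bigl(\sigma_i,\ \sum\nolimits_jP_{ij}(t)\,\delta_{\sigma_j}\Bigr).
\end{equation}
Its output at time $t\ge0$ is $o_i(t)=O_t(s_i(t))\in\mathbb R$. Messages are ordered componentwise. The mechanism is \emph{monotone} if every $F_t$ and $O_t$ is nondecreasing in each argument.
\end{definition}

The maps may be discontinuous and may depend on $m$, $B$ and the horizon. A typical state is a list of real registers, ordered coordinatewise.

\para{Averaging.} Here $u_i(t)=x_i$ for all $t$, and each device should output $\bar x=\frac1m\sum_ix_i$.

\para{Learning.} A \emph{monotone learner} in $\mathbb R^n$ runs a separate monotone mechanism for each coordinate. The model $\bw_i(t)$ collects the outputs at time $t-1$. The inputs in round $t$ are the coordinates of $-\mathbf d_i(t)$, where $\mathbf d_i(t)$ is a subgradient of the local loss $f_{i,t}$ at $\bw_i(t)$. Thus monotonicity refers to the stream of negative gradients. Fix $p\ge1$, put $q=p+1$ and $f_t=\frac1m\sum_jf_{j,t}$, and define
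\[
\Reg(T)=\max_i\max_{\|\bw^*\|_q\le R}\frac1T\sum_{t=1}^T\bigl(f_t(\bw_i(t))-f_t(\bw^*)\bigr).
\]

WPM with a common initial model and common step sizes $\eta_t\ge0$ is a monotone learner. With sign-preserving powers, each coordinate follows
\[
s_i(t)=\sum\nolimits_jP_{ij}(t)s_j(t-1)+\eta_tu_i(t),\quad o_i(t)=s_i(t)^{1/p}.
\]
The class also allows adding the gradient before aggregating. It contains weighted quasi-arithmetic means, quantiles, trimmed means, and their compositions with nondecreasing local maps.

\subsection{Mechanism Overview}

Our optimal mechanism keeps every iterated quantile of the inputs. For $\theta\in(0,1]$, let
\[
Q_\theta(\mu)=\max\{v:\mu([v,\infty))\ge\theta\}.
\]
After $t$ rounds a device holds a register $s_i[\omega]$ for each word $\omega\in(0,1]^t$. For a network $P$ and a set $A\subseteq V$, define $A^P_\emptyset=A$ and, for $\omega$ of length $t-1$,
\begin{equation}\label{eq:evolve}
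A^P_{\omega\theta}=\Bigl\{i:\sum\nolimits_{j\in A^P_\omega}P_{ij}(t)\ge\theta\Bigr\}.
\end{equation}
These evolving sets are the level sets of the registers.

The running time is set by a peeling process. Start from $\{0,\dots,m\}^2$. In each step, delete all vertices $(a,b)$ of the current convex hull that have $a>b$. Let $\Lambda_m$ be the number of steps until no point with $a>b$ remains, and put $\tau=B\Lambda_m$. For example, $\Lambda_3=4$: we delete $(3,0)$, then $(2,0),(3,1)$, then $(1,0),(3,2)$, and finally $(2,1)$.

For $1\le k\le m$, let $\mathcal W_k$ be the family of sets
\[
W(P,A)=\{\omega\in(0,1]^\tau:A^P_\omega=V\},
\]
where $|A|=k$ and $P$ ranges over all networks satisfying Assumption~\ref{as:net} below. This family depends only on $m$ and $B$.

\begin{algorithm}[t]
\caption{Quantile aggregation at device $i$.}\label{alg:q}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_i$, $m$ and $B$. Set $s_i[\emptyset]=x_i$.
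\FOR{$t=1$ to $\tau$}
\STATE Exchange the registers indexed by $\omega\in(0,1]^{t-1}$.
\STATE Set $s_i[\omega\theta]=Q_\theta\bigl(\sum_jP_{ij}(t)\delta_{s_j[\omega]}\bigr)$ for all $\omega,\theta$.
\ENDFOR
\STATE Set $v_k=\sup_{W\in\mathcal W_k}\inf_{\omega\in W}s_i[\omega]$ for $k=1,\dots,m$.
\STATE Return $\frac1m\sum_kv_k$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:q} gives the procedure. If all weights are multiples of a known $1/Z$, as Metropolis weights are with $Z=m!$, then the thresholds $1/Z,2/Z,\dots,1$ suffice and there are finitely many registers.

\section{Convergence Analysis}\label{sec:analysis}

We use the assumptions of~\cite{du}, but require no lower bound on the positive weights.

\begin{assumption}\label{as:net}
Each $P(t)$ is doubly stochastic with positive diagonal. For every $k\ge1$, the positive entries of the matrices in the $k$th \emph{window} $(k-1)B<t\le kB$ together form a strongly connected digraph. We call such a network \emph{admissible}.
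\end{assumption}

\begin{assumption}\label{as:loss}
Each $f_{i,t}$ is convex and $G$-Lipschitz with respect to $\|\cdot\|_q$.
\end{assumption}

A doubly stochastic matrix carries equal weight into and out of every set of devices. Hence connectivity in Assumption~\ref{as:net} can be checked with directions ignored.

\subsection{Lower Bound for Averaging}

We compare two executions and mark the second with primes. A \emph{path} is a strictly increasing function $g:[0,m]\to[0,m]$ that interpolates linearly between integer \emph{knots}
\[
(0,0)=(a_0,b_0),\ (a_1,b_1),\ \dots,\ (a_r,b_r)=(m,m).
\]
It divides the devices of the first execution into blocks $I_l=\{a_{l-1},\dots,a_l-1\}$, and those of the second into blocks $J_l=\{b_{l-1},\dots,b_l-1\}$. It also defines the relation
\[
\Rel(g)=\{(i,j)\in V^2:g(i)<j+1\}.
\]
Note that $(0,0)\in\Rel(g)$, and that $\tilde g\ge g$ implies $\Rel(\tilde g)\subseteq\Rel(g)$.

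\begin{claim}[Nested Paths]\label{cl:paths}
Let $0<\varepsilon\le1/4$, let $m\ge m_0(\varepsilon)$, and put $c=\lfloor\varepsilon m\rfloor$. There are paths $g_0\le\dots\le g_L$ with $L\ge\varepsilon^2m^{4/3}/22$ and $g_0(c)\ge m-c$, such that for each $k$ no interior knot of $g_{k-1}$ has the same first or the same second coordinate as an interior knot of $g_k$.
\end{claim}

We mix inside blocks in two ways. Let $C_g$ be the matrix whose row $i\in I_l$ is uniform on $I_l$. Let $H_g$ be the matrix whose row $i\in I_l$ is $\frac12(\delta_{\phi_-(i)}+\delta_{\phi_+(i)})$, where
\[
\phi_-(i)=\lfloor(i+a_{l-1})/2\rfloor,\qquad\phi_+(i)=\lfloor(i+a_l)/2\rfloor.
\]
Define $C'_g$, $H'_g$ and $\phi'_\pm$ likewise from the blocks $J_l$.

\begin{claim}[Matched Mixing]\label{cl:mix}
Each of these four matrices is doubly stochastic and connects each of its blocks. For every $(i,j)\in\Rel(g)$:
\begin{enumerate}
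\item[(a)] row $i$ of $C_g$ and row $j$ of $C'_g$ have a coupling supported on $\Rel(g)$;
\item[(b)] $(\phi_-(i),\phi'_-(j))$ and $(\phi_+(i),\phi'_+(j))$ lie in $\Rel(g)$, so the corresponding rows of $H_g,H'_g$ have such a coupling too.
\end{enumerate}
\end{claim}

All claims are proved in the Appendix. Say that two executions of a monotone mechanism, with inputs $x$ and $x'$, are \emph{ordered along $g$ at time $t$} if $s_i(t)\le s'_j(t)$ and $x_i\le x'_j$ for all $(i,j)\in\Rel(g)$.

\begin{lemma}\label{lem:order}
Suppose the executions are ordered along $g$ at time $t-1$, and let $\tilde g\ge g$. Suppose that for each $(i,j)\in\Rel(\tilde g)$, row $i$ of $P(t)$ and row $j$ of $P'(t)$ have a coupling supported on $\Rel(g)$. Then the executions are ordered along $\tilde g$ at time $t$.
\end{lemma}
\begin{proof}
The messages of round $t$ are ordered on all pairs in $\Rel(g)$. For $(i,j)\in\Rel(\tilde g)\subseteq\Rel(g)$, this orders the first arguments of $F_t$ in~\eqref{eq:mech}. The coupling orders the second arguments. Hence $s_i(t)\le s'_j(t)$.
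\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le1/4$, $m\ge m_0(\varepsilon)$ and $B\ge1$. There are admissible networks $P,P'$, inputs $x,x'\in\{0,1\}^m$ with $\bar x=1-\bar x'\ge1-\varepsilon$, and an integer $L\ge\varepsilon^2m^{4/3}/22$, such that every monotone mechanism satisfies
\begin{equation}\label{eq:wrong}
o_0(t)\le o'_0(t)\qquad\text{for all }0\le t\le BL.
\end{equation}
At each such time, its error is at least $1/2-\varepsilon$ in one of the two executions. The networks can be chosen to be any one of the following:
\begin{enumerate}
\item[(i)] symmetric;
\item[(ii)] undirected with Metropolis weights, if $B\ge2$;
\item[(iii)] directed, with at most four in-neighbors per device and all positive weights at least $1/5$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the paths of Claim~\ref{cl:paths}, and set
\[
x_i=\mathbf 1[i\ge c],\qquad x'_j=\mathbf 1[j\ge m-c].
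\]
Then $\bar x=1-c/m$ and $\bar x'=c/m$. If $(i,j)\in\Rel(g_0)$ and $x_i=1$, then $j+1>g_0(c)\ge m-c$, so $x'_j=1$. All initial states are equal, so the executions are ordered along $g_0$ at time $0$.

Write $C_k,H_k$ for $C_{g_k},H_{g_k}$. Window $k\le L$ of $P$ begins with
\begin{enumerate}
\item[(i)] one round of $\frac12(C_{k-1}+C_k)$; or
\item[(ii)] one round of $C_{k-1}$ and then one of $C_k$; or
\item[(iii)] one round of $\frac15(\mathrm{Id}+2H_{k-1}+2H_k)$.
\end{enumerate}
Its other rounds use the identity, and later windows repeat window $L$. The network $P'$ uses the primed matrices. In (ii), $C_k$ is the Metropolis matrix of a disjoint union of cliques, and the identity is that of the empty graph.

By Claim~\ref{cl:paths}, any two consecutive devices share a block of $g_{k-1}$ or a block of $g_k$, in both executions. By Claim~\ref{cl:mix}, each window is therefore connected, and both networks are admissible.

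Suppose the executions are ordered along $g_{k-1}$ when window $k$ starts. For $(i,j)\in\Rel(g_k)$, each summand in (i) or (iii) admits a coupling of rows supported on $\Rel(g_{k-1})$. This follows from Claim~\ref{cl:mix} and $\Rel(g_k)\subseteq\Rel(g_{k-1})$. Mixing these couplings and applying Lemma~\ref{lem:order} orders the executions along $g_k$. In (ii), apply the lemma twice. Identity rounds preserve the order, again by the lemma.

Thus at every time $t\le BL$ the executions are ordered along some path. Every relation contains $(0,0)$, which proves~\eqref{eq:wrong}. Finally,
\[
(\bar x-o_0(t))+(o'_0(t)-\bar x')\ge1-2\varepsilon.\qedhere
\]
\end{proof}

On directed networks, the bound survives even if devices see their degrees and each incoming message separately.

\begin{corollary}\label{cor:ports}
Let $0<\varepsilon\le1/4$ and $m=5m'$ with $m'\ge m_0(\varepsilon)$. Consider networks that in every round are strongly connected simple digraphs with all in-degrees and out-degrees equal to $4$, and with numbered incoming links. Replace~\eqref{eq:mech} by any common update that is nondecreasing in the device's own message and in each of the four numbered messages. With a nondecreasing output map, the worst-case error on inputs in $\{0,1\}^m$ is at least $1/2-\varepsilon$ at all times $t\le\varepsilon^2(m/5)^{4/3}/22$.
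\end{corollary}
\begin{proof}
Use construction (iii) with $m'$ devices and $B=1$. In round $k$, let $\psi_1,\dots,\psi_4$ be the maps $\phi_-,\phi_+$ of $g_{k-1}$ and of $g_k$. Replace device $i$ by copies $(i,z)$, $z\in\mathbb Z_5$, with the same input. Link $e$ of $(i,z)$ comes from $(\psi_e(i),z+e)$.

These four sources are distinct and differ from $(i,z)$. Double stochasticity gives $\sum_e|\psi_e^{-1}(i)|=4$, so out-degrees are $4$. Since $\psi_1(0)=0$, the copies of device $0$ are connected to each other. The original graph is connected, so the new one is too. Do the same in the second execution.

Copies of a device always have equal states. For $(i,j)\in\Rel(g_k)$, Claim~\ref{cl:mix}(b) gives $(\psi_e(i),\psi'_e(j))\in\Rel(g_{k-1})$ for every $e$. The induction in Theorem~\ref{thm:lower} now applies link by link.
\end{proof}

\subsection{Matching Upper Bound}

\begin{claim}[Peeling Time]\label{cl:peel}
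$\Lambda_m\le68m^{4/3}$ for all $m\ge1$.
\end{claim}

The next lemma shows that some register separates any larger set from any smaller one, even on different networks.

\begin{lemma}\label{lem:sep}
Let $P,P'$ be admissible, and let $A,E\subseteq V$ with $|A|>|E|$. There is a word $\omega\in(0,1]^\tau$ with $A^P_\omega=V$ and $E^{P'}_\omega=\emptyset$.
\end{lemma}
\begin{proof}
The \emph{rank} of a grid point $(a,b)$ with $a>b$ is the step in which it is deleted. Only $(m,0)$ has rank $1$. We choose $\omega$ one letter at a time and follow $z=(|A^P_\omega|,|E^{P'}_\omega|)$.

Let $z_\theta$ be the point obtained by appending $\theta$ in round $t$. Column sums equal $1$, so
\[
\int_0^1|A^P_{\omega\theta}|\,d\theta=\sum_i\sum_{j\in A^P_\omega}P_{ij}(t)=|A^P_\omega|.
\]
The same holds for $E$, and hence $\int_0^1z_\theta\,d\theta=z$.

Call the round \emph{idle} if, in both executions, no device outside the current set gives it positive weight. Double stochasticity then forces every device inside the set to give it weight $1$. Both sets are unchanged for all $\theta$, and we append any letter.

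Otherwise, some device outside one of the sets gives that set a positive weight. This weight is less than $1$ because the diagonal is positive. The sets in~\eqref{eq:evolve} are nested in $\theta$, so $z_\theta$ takes at least two values, each on an interval of positive length. Thus $z$ is a nontrivial convex combination of the grid points $z_\theta$. But $z$ is a vertex of the hull of the points present in the step that deletes it. So some $z_\theta$ was deleted in an earlier step. We append that $\theta$, and the rank drops.

If $z\ne(m,0)$, then one of the two sets is neither empty nor $V$. By connectivity, a window starting at such a point cannot be entirely idle. The rank is at most $\Lambda_m$ and drops in each window until $z=(m,0)$. After that, all rounds are idle.
\end{proof}

\begin{theorem}\label{thm:upper}
Given $m$ and $B$, Algorithm~\ref{alg:q} is a monotone mechanism. On every admissible network and for every $x\in\mathbb R^m$, each device returns exactly $\bar x$ after $\tau\le68Bm^{4/3}$ rounds. If each transmitted register is perturbed by at most $\delta$, the error is at most $\tau\delta$.
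\end{theorem}
\begin{proof}
States are bounded functions of $\omega$, ordered pointwise. Each $W\in\mathcal W_k$ is nonempty, by Lemma~\ref{lem:sep} with $E=\emptyset$. Quantiles, suprema, infima and the final average are all nondecreasing, so the mechanism is monotone.

Let $P$ be the actual network and $X(v)=\{j:x_j\ge v\}$. We have $Q_\theta(\mu)\ge v$ exactly when $\mu([v,\infty))\ge\theta$. Induction on the length of $\omega$ gives
\begin{equation}\label{eq:level}
\{i:s_i[\omega]\ge v\}=X(v)^P_\omega.
\end{equation}
We show that $v_k$ equals the $k$th largest input, which we call $v$.

Choose $A\subseteq X(v)$ with $|A|=k$. Evolving sets respect inclusion. So~\eqref{eq:level} gives $s_i[\omega]\ge v$ for all $\omega\in W(P,A)$, and $v_k\ge v$.

Conversely, take any $W(\tilde P,\tilde A)\in\mathcal W_k$ and any $v'>v$. Then $|X(v')|<k$. Lemma~\ref{lem:sep} supplies $\omega\in W(\tilde P,\tilde A)$ with $X(v')^P_\omega=\emptyset$, and so $s_i[\omega]<v'$. Hence $v_k\le v$. The output is the average of the sorted inputs, which is $\bar x$.

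Claim~\ref{cl:peel} bounds $\tau$. Every operation is $1$-Lipschitz in the supremum norm of the values it combines, so perturbations add at most $\delta$ per round.
\end{proof}

\subsection{Optimal Regret}

\begin{theorem}\label{thm:regret}
Let $p\ge1$ and $\rho=\min\{1,(Bm^{4/3}/T)^{1/(p+1)}\}$. Under Assumptions~\ref{as:net} and~\ref{as:loss}:
\begin{enumerate}
\item[(a)] If $m\ge m_0(1/4)$ and $n\ge\lceil352T/(Bm^{4/3})\rceil$, then every monotone learner has $\Reg(T)\ge GR\rho/54$ for some sequence of linear losses and some network. The network can be of any type allowed in Theorem~\ref{thm:lower}.
\item[(b)] For all $m$ and $n$, there is a monotone learner, depending on $m,B,T,p,G,R$, that always has $\Reg(T)\le50\,GR\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Theorem~\ref{thm:lower} with $\varepsilon=1/4$, so that $L\ge m^{4/3}/352$ and $\gamma:=2\bar x-1\ge1/2$. Split time into $K=\lceil T/(BL)\rceil\le n$ epochs of length $BL$, the last possibly shorter. In epoch $k$ we use one of two options:
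\begin{align*}
&\text{network }P\text{ and }f_{i,t}(\bw)=-G(2x_i-1)w_k,\quad\text{or}\\
&\text{network }P'\text{ and }f_{i,t}(\bw)=-G(2x'_i-1)w_k.
\end{align*}
The average loss is $-G\gamma w_k$ in the first option and $G\gamma w_k$ in the second. Epochs start at window boundaries, so the concatenated network is admissible.

Before epoch $k$, coordinate $k$ has received only zero inputs. By~\eqref{eq:mech}, all devices have the same state in that coordinate, whatever the earlier networks were. Its continuation, composed with the increasing input map $u\mapsto G(2u-1)$, is a monotone mechanism. By~\eqref{eq:wrong}, coordinate $k$ of $\bw_0(t)$ is no larger in the first option than in the second, throughout the epoch. The totals of $f_t(\bw_0(t))$ in the two options therefore have a nonnegative sum. Choose an option whose total is nonnegative.

Set $w^*_k=RK^{-1/q}$ if the first option was chosen and $w^*_k=-RK^{-1/q}$ otherwise. Set unused coordinates to zero. Then $\|\bw^*\|_q=R$ and $f_t(\bw^*)=-G\gamma RK^{-1/q}$ for all $t$. Since $K\le704\max\{1,T/(Bm^{4/3})\}$ and $q\ge2$,
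\[
\Reg(T)\ge\tfrac12GRK^{-1/q}\ge GR\rho/54.
\]

(b) If $T<\tau$, the constant model $0$ has regret at most $GR$. Otherwise use $K=\lceil T/\tau\rceil$ epochs of length $\tau$, the last possibly shorter. Let $\bv_k$ be the sum of $\frac1m\sum_i\mathbf d_i(t)$ over epoch $k$. Put $\by_k=-\eta\sum_{l\le k}\bv_l$, with $\by_{-1}=\by_0=0$.

Each device adds up its inputs during epoch $k$. During epoch $k+1$, the devices average these sums with Algorithm~\ref{alg:q}, one coordinate per mechanism. So all devices can use the model $\mathbf z_k=\by_{k-2}^{1/p}$ throughout epoch $k$. Every operation involved is monotone.

Let $r=q/p$ be the dual exponent and $\Psi(\by)=\|\by\|_r^r/r$. Then $\nabla\Psi(\by)=\by^{1/p}$ and $\|\bv_k\|_r\le\tau G$. The scalar inequality $|y^{1/p}-\tilde y^{1/p}|\le2|y-\tilde y|^{1/p}$ gives
\[
\|\nabla\Psi(\by_k)-\mathbf z_k\|_q\le2(2\eta\tau G)^{1/p}.
\]
By convexity of $\Psi$,
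\begin{align*}
\Psi(\by_k)-\Psi(\by_{k-1})&\le-\eta\langle\nabla\Psi(\by_k),\bv_k\rangle\\
&\le-\eta\langle\mathbf z_k,\bv_k\rangle+2\eta\tau G(2\eta\tau G)^{1/p}.
\end{align*}
Sum over $k$ and use Young's inequality $\Psi(\by_K)\ge\langle\by_K,\bw^*\rangle-R^q/q$ to get
\[
\sum_k\langle\bv_k,\mathbf z_k-\bw^*\rangle\le\frac{R^q}{q\eta}+2K\tau G(2\eta\tau G)^{1/p}.
\]
By convexity of the losses, the right side bounds $T\,\Reg(T)$. With $2\eta\tau G=R^pK^{-p/q}$, it is at most $3K\tau GRK^{-1/q}$. As $T\le K\tau\le2T$, we obtain $\Reg(T)\le6GR(\tau/T)^{1/q}$.

In both cases $\Reg(T)\le6GR\min\{1,(\tau/T)^{1/q}\}\le6\sqrt{68}\,GR\rho$, and $6\sqrt{68}<50$.
\end{proof}

\section{Evaluations}\label{sec:eval}

Our evaluation is analytical, and we report no experiments.

\para{Comparison with WPM.}
Theorem~\ref{thm:regret}(a) applies to WPM with any exponent, any common initial model and any common step size schedule. It shows that the power of $T$ in~\eqref{eq:old} is optimal in high dimension. It also shows that no monotone replacement for the power mean makes the network factor linear in $m$. Part (b) shows that there is still room to improve: Metropolis weights can have $\zeta=1/m$, and the factor then falls from $Bm^4$ to $Bm^{4/3}$.

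\para{Comparison with Unrestricted Mechanisms.}
The loss of $m^{1/3}$ relative to the travel time is caused by monotonicity. The refinement argument of Di Luna and Viglietta~\cite{dlv} carries over to our communication model as follows.

\begin{claim}\label{cl:free}
Some mechanism of the form~\eqref{eq:mech}, not required to be monotone, averages exactly in $2Bm$ rounds on every admissible network.
\end{claim}

\para{Limitations.}
The hard executions do not depend on the mechanism, so a shared random seed does not avoid~\eqref{eq:wrong}. Identifiers and private randomness are outside our model. So are updates that subtract one state from another, such as gradient tracking, and learners that couple coordinates. On symmetric networks, our lower bound lets a device use degrees only through the distribution in~\eqref{eq:mech}. Corollary~\ref{cor:ports} removes this restriction for directed networks only. Finally, both upper bounds count rounds and ignore memory.

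\section{Conclusion}\label{sec:con}

We determined the limits of anonymous monotone aggregation over time-varying networks. Up to constants, $Bm^{4/3}$ rounds are necessary for any fixed nontrivial accuracy and sufficient for the exact average. The same factor governs the optimal regret of coordinatewise monotone learners in high dimension. Two questions remain open. Can polynomially many registers attain this speed? Does the lower bound hold on symmetric networks of bounded degree?

\begin{thebibliography}{99}
\bibitem{noot} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 11, 2009.
\bibitem{ot} A. Olshevsky and J. N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941, 2010.
\bibitem{du} H. Du, R. Yang, Y. Chen, Q. Xiang, A. Wibisono, and W. Huang, ``Achieving efficient distributed machine learning using a novel non-linear class of aggregation functions,'' arXiv:2201.12488, 2022.
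\bibitem{aims} R. Yang, H. Du, A. Wibisono, and P. Baker, ``Aggregation in the mirror space (AIMS): Fast, accurate distributed machine learning in military settings,'' arXiv:2210.16181, 2022.
\bibitem{yin} D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, ``Byzantine-robust distributed learning: Towards optimal statistical rates,'' in \emph{ICML}, 2018.
\bibitem{olshevsky} A. Olshevsky, ``Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control,'' arXiv:1411.4186, 2014.
\bibitem{dlv} G. A. Di Luna and G. Viglietta, ``Optimal computation in anonymous dynamic networks,'' arXiv:2207.08061.
\bibitem{bdv} T. Blanc, G. A. Di Luna, and G. Viglietta, ``Computing in anonymous dynamic networks with one-bit communications,'' arXiv:2607.08358, 2026.
\bibitem{kovalev} D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, ``Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks,'' arXiv:2405.18031, 2024.
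\bibitem{wan} Y. Wan, T. Wei, M. Song, and L. Zhang, ``Nearly optimal regret for decentralized online convex optimization,'' in \emph{COLT}, 2024.
\bibitem{nesterov} Y. Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Math. Program.}, vol. 120, 2009.
\bibitem{hl} S. Har-Peled and B. Lidick\'y, ``Peeling the grid,'' \emph{SIAM J. Discrete Math.}, vol. 27, no. 2, 2013.
\bibitem{cs} J. Calder and C. K. Smart, ``The limit shape of convex hull peeling,'' \emph{Duke Math. J.}, vol. 169, 2020.
\bibitem{bl} I. B\'ar\'any and D. G. Larman, ``The convex hull of the integer points in a large ball,'' \emph{Math. Ann.}, vol. 312, 1998.
\bibitem{mp} B. Morris and Y. Peres, ``Evolving sets, mixing and heat kernel bounds,'' \emph{Probab. Theory Relat. Fields}, vol. 133, 2005.
\bibitem{jl} B. Jonsson and K. G. Larsen, ``Specification and refinement of probabilistic processes,'' in \emph{LICS}, 1991.
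\bibitem{ii} M. Imase and M. Itoh, ``Design to minimize diameter on building-block network,'' \emph{IEEE Trans. Comput.}, vol. C-30, 1981.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Claim~\ref{cl:paths} (Nested Paths)}
\begin{proof}
Here $|\cdot|$ is the Euclidean norm. Put $z^\circ=(c,m-c)$, $\Delta=4m^{2/3}$, and
\[
L=\Bigl\lfloor\frac{3c^2}{16\Delta}\Bigr\rfloor,\qquad r_k^2=\frac{c^2}{16}+k\Delta\quad(0\le k\le L).
\]
Then $c/4\le r_k\le c/2$. Since $3/64>1/22$, we have $L\ge\varepsilon^2m^{4/3}/22$ for large $m$.

Let $Z_k$ consist of $(0,0)$, $(m,m)$ and the lattice points of the closed disk of radius $r_k$ about $z^\circ$. Let $g_k$ be the upper boundary of the convex hull of $Z_k$, with its vertices as knots. The $g_k$ are concave and nondecreasing in $k$, and $g_0(c)\ge m-c$.

The disks lie in $[c/2,m-c/2]^2$. With $\xi=c/(2m)$, the first slope of $g_k$ is at most $1/\xi$ and the last is at least $\xi$. So all slopes lie in $[\xi,1/\xi]$, and $g_k$ is a path. Let $z$ be an interior knot of $g_k$. It lies in the disk, and we locate it in two steps.

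\emph{Step 1: $z$ is close to the circle.} Choose an orthonormal basis $e,e^\perp$ with $z-z^\circ$ a multiple of $e$. The closed rectangle
\[
|\langle v,e\rangle|\le m^{-1/3},\qquad|\langle v,e^\perp\rangle|\le m^{1/3}
\]
is symmetric about $0$ and has area $4$. By Minkowski's convex body theorem, it contains a nonzero $v\in\mathbb Z^2$. As $|z-z^\circ|\le m$,
\[
|z\pm v-z^\circ|^2\le|z-z^\circ|^2+3m^{2/3}+m^{-2/3}\le|z-z^\circ|^2+\Delta.
\]
The points $z\pm v$ cannot both lie in the disk, because $z$ is a vertex. Hence
\begin{equation}\label{eq:annulus}
r_k^2-\Delta<|z-z^\circ|^2\le r_k^2.
\end{equation}

\emph{Step 2: $z$ is well above and to the left of $z^\circ$.} Let $\nu$ be the outer unit normal of an edge of $g_k$ at $z$. The slope bounds give $-\nu_1\ge\xi/2$ and $\nu_2\ge\xi/2$. Some lattice point is within distance $1$ of $z^\circ+(r_k-1)\nu$, and it lies in the disk. Since $z$ maximizes $\langle\nu,\cdot\rangle$ on $Z_k$, we get $\langle\nu,z-z^\circ\rangle\ge r_k-2$. Therefore
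\[
|z-z^\circ-r_k\nu|^2\le2r_k^2-2r_k(r_k-2)=4r_k.
\]
So both coordinates of $z-z^\circ$ are integers of absolute value at least $\xi c/8-2\sqrt m$. This quantity grows linearly in $m$ and exceeds $\Delta$ for large $m$.

Now let $z$ and $\tilde z$ be interior knots of $g_{k-1}$ and $g_k$. By~\eqref{eq:annulus},
\[
0<|\tilde z-z^\circ|^2-|z-z^\circ|^2<2\Delta.
\]
If they agreed in one coordinate, the middle term would be a positive difference of squares of two integers that are at least $\Delta$. Such a difference exceeds $2\Delta$, a contradiction.
\end{proof}

\subsection{Proof of Claim~\ref{cl:mix} (Matched Mixing)}
\begin{proof}
The first assertion is clear for $C_g$. As $i$ ranges over $I_l$, the numbers $i+a_{l-1}$ and $i+a_l$ cover $2a_{l-1},\dots,2a_l-1$ once each. So $\phi_-$ and $\phi_+$ map $I_l$ into itself and together hit each element twice. Thus $H_g$ is doubly stochastic. Iterating $\phi_-$ leads from any element of $I_l$ to $a_{l-1}$, so the block is connected. The primed matrices are handled identically.

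Let $(i,j)\in\Rel(g)$ with $i\in I_l$ and $j\in J_{l'}$. Then $b_{l-1}\le g(i)<j+1\le b_{l'}$, so $l\le l'$. If $l<l'$, then $I_l\times J_{l'}\subseteq\Rel(g)$, and both (a) and (b) follow. Suppose $l=l'$.

(a) Let $U$ be uniform on $[a_{l-1},a_l)$. Since $g$ is affine there, $\lfloor U\rfloor$ and $\lfloor g(U)\rfloor$ are uniform on $I_l$ and $J_l$. The pair lies in $\Rel(g)$ because $g(\lfloor U\rfloor)\le g(U)<\lfloor g(U)\rfloor+1$.

(b) Let $(a,b)$ be either $(a_{l-1},b_{l-1})$ or $(a_l,b_l)$. Then
\[
g\Bigl(\Bigl\lfloor\frac{i+a}2\Bigr\rfloor\Bigr)\le\frac{g(i)+b}2<\frac{j+1+b}2\le\Bigl\lfloor\frac{j+b}2\Bigr\rfloor+1.\qedhere
\]
\end{proof}

\subsection{Proof of Claim~\ref{cl:peel} (Peeling Time)}
\begin{proof}
The \emph{height} of the current set is its largest value of $a-b$. Some hull vertex attains it, so the process terminates. A \emph{phase} starts at a height $h\ge1$ and consists of the steps taken while the height exceeds $h/2$. Let $\ell$ be the length of a phase, and put
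\[
M=\lceil(h^2/m)^{1/3}\rceil,\qquad N=\lceil2mM/h\rceil.
\]
Consider the linear functions $\lambda(a,b)=\beta(a-b)-\alpha a$, where $\alpha,\beta$ are coprime integers with $1\le\alpha\le M$ and $N<\beta\le4N$. No two of them are parallel, and their number is at least
\[
3MN-\sum_{d\ge2}\frac Md\cdot\frac{4N}d\ge\frac{MN}3.
\]

During the phase, the maximum of each $\lambda$ on the current set is an integer. It exceeds $Nh/2-Mm\ge0$, and it is at most $4Nh\le4(2mM+h)\le12mM$. Since $\lambda\le0$ whenever $a\le b$, every maximizer has $a>b$.

If $\lambda$ has a unique maximizer, that point is deleted and the maximum drops by at least $1$. This happens in at most $12mM$ steps of the phase. In each other step, $\lambda$ is maximized on a hull edge, and both endpoints are deleted. Different functions give different edges, and hence different clockwise endpoints. At most $mh$ points are available for deletion, so
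\[
(\ell-12mM)\,MN/3\le mh.
\]
Using $N\ge2mM/h$ and $h^2\le mM^3$, we get
\[
\ell\le12mM+\frac{3h^2}{2M^2}\le14mM\le14\bigl(m+(mh)^{2/3}\bigr).
\]
Phase $j=0,1,\dots$ starts at height at most $2^{-j}m$. Since $1+\log_2m\le2.1\,m^{1/3}$ for $m\ge1$,
\[
\Lambda_m\le14m(1+\log_2m)+\frac{14m^{4/3}}{1-2^{-2/3}}\le68m^{4/3}.\qedhere
\]
\end{proof}

\subsection{Proof of Claim~\ref{cl:free}}
\begin{proof}
Let $F_t$ store both of its arguments. It suffices to show that the state at time $2Bm$ determines $\bar x$. Take two executions that share a state at that time, and partition their $2m$ devices by the value of $(s_i(t),x_i)$. The partition can only be refined as $t$ grows. So it is unchanged throughout one of the first $2m$ windows.

In each round of that window, devices in the same class give equal total weight to every class. Averaging over the window defines one stochastic matrix on the classes. By double stochasticity, the class frequencies of each execution are stationary for this matrix. By connectivity, the support of each frequency vector is closed and irreducible. The two supports intersect, because the executions share a final state. Hence the supports coincide, and so do the stationary distributions. A class determines the input, so the two averages are equal.
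\end{proof}

\end{document}
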